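# Cache Thresholds for Neighborhood Explosion in Global Neighbor Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch training of graph neural networks suffers from neighborhood explosion: with fan-out $k$, each layer can be $k$ times as large as the previous one. Global Neighbor Sampling (GNS) takes neighbors from a GPU cache and makes up any shortfall with uncached neighbors, which may fall short in turn. We ask how large the cache must be to stop this cascade at every depth.

For graphs with $n$ nodes and large minimum degree $d$, the worst-case answer is
$$\Big(k+\sqrt{k\,(\ln k-2\ln\ln k+O(1))}\Big)\frac nd .$$
A cache of this size keeps the expected size of every layer at $O(n/d)$, for batches of that size, on every such graph. Below it, on a random regular graph, every cache lets a layer reach $\Omega(n)$ nodes. The independently sampled cache of GNS has a sharp transition at this size on regular graphs with few common neighbors, but needs $(1+o(1))n\ln d/d$ nodes in the worst case. A greedy repair removes the factor $\ln d$. A slightly larger repaired cache reduces the expected misses per target in layer $t$ to $\varepsilon^t$. We also give a tight bound for stopping chains of misses on graphs with arbitrary degrees.

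## 1 Introduction

Graph neural networks (GNNs) on large graphs are trained on mini-batches. In node-wise sampling [1], each target picks $k$ neighbors, each of these picks $k$ more, and so on. An $L$-layer model may therefore need $k^L$ nodes per target. When features are stored in CPU memory, copying them to the GPU can dominate the training time.

Dong, Zheng, Yang and Karypis [2] proposed Global Neighbor Sampling to reduce this cost. GNS keeps a random set of nodes on the GPU, and each node takes its $k$ neighbors from this cache if it can. If it has too few cached neighbors, it draws the rest uniformly. We call this step *back-fill*. They measure much smaller mini-batches at three layers and suggest that the cache tends to prevent neighborhood explosion. Their theory concerns convergence and variance, and does not address this suggestion.

A back-filled node is a cache miss, and it may need back-fill itself. So misses reproduce, and it is natural to ask **how large the cache must be for them to die out.** In a $d$-regular graph, the average node has $k$ cached neighbors once the cache has $kn/d$ nodes. Ruling out back-fill altogether requires a dominating set, which can require $(1-o(1))n\ln d/d$ nodes [3]. We show that the answer is close to the first quantity, and that independent sampling does not always attain it.

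The contributions are as follows:

1. We locate the transition for the cache of GNS. Below $\lambda_kn/d$ nodes, for an explicit constant $\lambda_k$, the mini-batch explodes on *every* regular graph. Above it, the mini-batch stays small if common neighborhoods are small. In the worst case the threshold is $(1+o(1))n\ln d/d$.
2. We give a repair algorithm that works on every graph of minimum degree $d$ with $(\lambda_k+O(\sqrt{k/\ln k}))n/d$ nodes. No choice of cache can lower the constant below $\lambda_k$.
3. We show that a slightly larger cache makes misses decay geometrically with depth, while each node's sample stays almost uniform.
4. For arbitrary degrees, we show that $O(k^3\operatorname{tr}P^2)$ nodes stop chains of misses, where $P$ is the random-walk matrix. This order is optimal.

## 2 Background

### 2.1 Existing Methods and Bounds

**Layer-wise sampling.** FastGCN [4] and LADIES [5] fix the size of each layer and give up the guarantee that every node receives $k$ neighbors. GNS with back-fill keeps this guarantee, so its layer sizes have to be analyzed.

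**Shared samples and caches.** LazyGCN [6] reuses sampled batches, and LABOR [7] correlates the choices of different nodes. Balın et al. [8] prove that expected layer size is concave in the batch size. Gong et al. [9] study the number of distinct nodes under ordinary neighbor sampling. Systems such as GARDEN [10] fill a cache according to access frequency. We know of no earlier threshold for cache-first sampling.

**Dominating sets and containers.** Random selection followed by alteration gives dominating sets of size $(1+o(1))n\ln d/d$ [11], which is optimal for random regular graphs [3]. Our repair alters less, because it leaves harmless shortfalls in place. It repeatedly selects a node with many unresolved neighbors and charges the selection to a decreasing quantity. This idea comes from the container method of Kleitman and Winston [12] and Sapozhenko [13]. Here we use a quadratic potential, whose Poisson mean nearly matches the lower bound.

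**Branching walks.** With an empty cache, the layers form a version of the coalescing-branching random walk [14]. Our explosion proof uses the backward process familiar from that setting [15]. With a cache, the branching number varies between nodes and is often zero.

### 2.2 Cache-First Sampling

Let $G=(V,E)$ be a simple undirected graph without isolated nodes, and fix $k\ge2$. The *deficit* of $v$ under a cache $C\subseteq V$ is
$$f_C(v)=\big(\min\{k,d_v\}-|N(v)\cap C|\big)^+ .$$
Node $v$ picks $\min\{k,|N(v)\cap C|\}$ cached neighbors by any rule. It also picks $f_C(v)$ uncached neighbors uniformly without replacement. Back-fill is independent across nodes and layers.

As in Algorithm 1 of [2], $S_0$ is the batch of targets and $S_{t+1}$ is the set of nodes picked by $S_t$. The misses of layer $t\ge1$ are $S_t\setminus C$.

Given a lower bound $d$ on the degrees, a *rate-$\lambda$ cache* contains each node independently with probability $\lambda/d$. On regular graphs this is the degree-proportional cache of GNS, with independent inclusions in place of a fixed size. A *random batch* contains each node independently with probability $1/d$.

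For $X\sim\mathrm{Poisson}(\lambda)$ and $Y=(k-X)^+$, put
$$m(\lambda)=\mathbb E\,Y,\qquad \psi(\lambda)=\mathbb E\,\frac{Y(Y+1)}2 .$$
The function $m$ decreases from $k$ to $0$. We define $\lambda_k$ by $m(\lambda_k)=1$.

## 3 Cache Repair

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $N(v)$, $d_v$ | neighbors and degree of $v$ |
| $d'_v$ | $\max\{1,d_v-k+1\}$ |
| $P$ | random-walk matrix, $P_{vu}=1/d_v$ for $u\in N(v)$ |
| $g(Z)$ | $\sum_{v\in Z}g(v)$, for a function $g$ and a set $Z\subseteq V$ |
| $\Phi(C)$ | $\sum_v f_C(v)(f_C(v)+1)/2$ |

### 3.1 Overview of the Repair

Deficits sustain a cascade only when back-fill tends to land on further deficits. Fix $\mu\in(0,1)$, and call $v$ *hot* if
$$f_C(v)>0\quad\text{and}\quad f_C(N(v))>\mu\,d'_v .$$
A node with positive deficit has at least $d'_v$ uncached neighbors. So if it is not hot, each of its back-fill picks has expected deficit at most $\mu$.

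The obvious remedy for a hot node is to cache some of its neighbors. Algorithm 1 caches *the node itself*, which reduces the deficits of all its neighbors at once.

> **Algorithm 1: Cache repair**
>
> **Input:** graph $G$, initial cache $R$, parameter $\mu$. Set $C\leftarrow R$.
>
> 1. While there is a hot node outside $C$, add it to $C$. Call the result $C_1$.
> 2. While some $v\in C$ has $f_C(v)>0$, add the $f_C(v)$ uncached neighbors of $v$ with the least deficits. Call the result $C_2$.

Each deficit decreases at most $k$ times, so maintaining the sums $f_C(N(v))$ gives running time $O(k|E|)$.

### 3.2 Repair the Cache

The following two lemmas hold on every graph. Their proofs are in Appendix A.

**Lemma 1.** *Let $H$ be the set of hot nodes under $C$. For every batch and $t\ge1$,*
$$\mathbb E|S_t\setminus C|\le\mu^{t-1}f_C(S_0)+\frac{k+1}{1-\mu}\,f_C(C\cup H).$$

**Lemma 2.** *Every node that is hot under $C_1$ lies in $C_1$. Under $C_2$, no node is hot and every cached node has deficit zero. Moreover,*
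$$\sum_{v\in C_1\setminus R}d'_v\le\frac{\Phi(R)}\mu,\qquad |C_2\setminus C_1|\le\frac{k+1}{1-\mu}\,f_{C_1}(C_1).$$

### 3.3 Sample Neighbors with the Repaired Cache

The added nodes are not a uniform sample, but they need hardly affect sampling. Suppose $R$ is a rate-$\lambda$ cache, and let each node pick uniformly among its neighbors in $R$ before using any others. Conditional on $|N(v)\cap R|\ge k$, symmetry makes its sample a uniform $k$-subset of $N(v)$. The law of that sample is therefore within total variation distance $\Pr(|N(v)\cap R|<k)$ of node-wise sampling.

### 3.4 Theoretical Analysis

We begin with the cache of GNS as it stands.

**Theorem 1.** *Let $G$ be $d$-regular with $d$ sufficiently large, and let $C$ be a rate-$\lambda$ cache.*

*(a) For fixed $\lambda<\lambda_k$, a random batch has $\mathbb E|S_L\setminus C|\ge cn$ at some depth $L=O(\log d)$.*

*(b) For fixed $\lambda>\lambda_k$, suppose any two nodes have at most $\kappa d/\ln d$ common neighbors. Then, for every batch and every $t$,*
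$$\mathbb E|S_t|\le A\,(|S_0|+n/d).\tag{1}$$

*(c) For every batch and $t\ge1$, $\mathbb E|S_t\setminus C|\le m(\lambda)n$. If $G$ is a disjoint union of cliques and $\lambda\le\ln d$, a random batch has $\mathbb E|S_L\setminus C|\ge ce^{-\lambda}n$ at some depth $L=O(\log d)$.*

*The positive constants $c,\kappa,A$, the implied constants and the lower bound on $d$ depend only on $k$ and, in (a) and (b), on $\lambda$.*

The proof is in Appendix B. Since $m(\lambda)=O(\lambda^{k-1}e^{-\lambda})$ for $\lambda\ge1$, part (c) shows that the worst-case number of misses falls to the size of the cache at $\lambda=(1+o(1))\ln d$.

Now let the cache be arbitrary. Define $\lambda_k^*$ as the infimum of the $\lambda$ for which there are $A$ and $d_0$ with the following property. For all $d\ge d_0$, every graph of minimum degree at least $d$ has a cache of at most $\lambda n/d$ nodes that satisfies (1) for every batch and depth.

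**Theorem 2.** *For every $k\ge2$,*
$$\lambda_k\le\lambda_k^*\le\lambda_k+\psi(\lambda_k).$$
*As $k\to\infty$, $\psi(\lambda_k)=O(\sqrt{k/\ln k})$ and*
$$\lambda_k^*=k+\sqrt{k\,(\ln k-2\ln\ln k+O(1))}.$$

The proof is in Appendix C. The upper bound uses only step 1 of Algorithm 1. Step 2 removes the remaining source of misses, namely cached nodes that back-fill.

**Theorem 3.** *Let $G$ have minimum degree at least $d\ge2k$, let $0<\varepsilon\le1/2$, and put $\ell=\ln(k/\varepsilon)$. Run Algorithm 1 with $\mu=\varepsilon$ on a cache of rate $\lambda=\min\{d,\ k+\sqrt{8k\ell}+8\ell\}$. Then*
$$\mathbb E|C_2|\le\big(k+O(\sqrt{k\ell}+\ell)\big)\frac nd$$
*with an absolute implied constant. For every fixed batch and $t\ge1$,*
$$\mathbb E|S_t\setminus C_2|\le\varepsilon^t|S_0|.$$
*Under the rule of Section 3.3, each node's sample is within total variation distance $(\varepsilon/k)^4$ of uniform.*

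The proof is in Appendix D. At $\varepsilon=1/2$, a target causes at most one expected miss over all layers combined. Without repair, a cache of any fixed rate can have $\Omega(d)$ misses per target, by Theorem 1(c).

**Arbitrary degrees.** Minimum degree says little about a power-law graph. A more suitable parameter is
$$\tau=\operatorname{tr}P^2=\sum_v\sum_{u\in N(v)}\frac1{d_ud_v}.$$
It equals $n/d$ on regular graphs. It is at most $n$ divided by the *average* degree whenever the reciprocal degrees at the ends of a random edge are not positively correlated.

Let $B_{vu}$ be the probability that $v$ picks $u$ by back-fill. Then $\chi_t=\mathbf 1^\top B^t\mathbf 1/n$ is the expected number of chains of $t$ consecutive back-fill picks from a uniform target.

**Theorem 4.** *For every $\mu\in(0,1)$, every graph has a cache of at most $4k^3\tau/\mu^2$ nodes with $\chi_t\le\mu^t$ for all even $t$. For each $k\ge4$, there are graphs with arbitrarily large $\tau$ on which $\chi_t\to\infty$ for every cache of fewer than $k^3\tau/40$ nodes.*

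The proof is in Appendix E. Unlike Theorems 1–3, this result does not count chains that restart after a cache hit.

### 3.5 Summary and Discussion

Under independent caching, positive correlation makes deficits cluster. This is why a mean deficit above one causes explosion on every regular graph, while a mean below one does not always prevent it. Clustering also makes repair cheap, because one added node reduces many deficits.

Some implementations carry $S_t$ into $S_{t+1}$ and sample its nodes again. This only enlarges the layers, so our explosion results still hold. We do not claim (1) for that variant. With the cache of Theorem 3, it loads at most $((1+\varepsilon)^L-1)|S_0|$ uncached non-target nodes in expectation by depth $L$ (Appendix D). Taking $\varepsilon=1/L$ gives fewer than two per target, with a cache of expected size $O((k+\log L)n/d)$.

## 4 Numerical Values

We report no training experiments. Table 2 evaluates Theorem 2 at the fan-outs used in [2].

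**Table 2: Bounds on $\lambda_k^*$, rounded.**

| $k$ | $\lambda_k$ | $\lambda_k+\psi(\lambda_k)$ |
|---|---|---|
| 5 | 4.74 | 6.52 |
| 10 | 10.60 | 12.84 |
| 15 | 16.34 | 18.92 |

These are thresholds for large $d$. As an indication of scale, a 1% cache on a regular graph reaches $\lambda_{10}$ at degree about 1,060. The graphs in [2] have much lower average degrees, but are far from regular.

## 5 Conclusions

A global cache can stop neighborhood explosion at every depth without dominating the graph. For large fan-out and degree, it needs only slightly more than $kn/d$ nodes, and random regular graphs show that the excess is necessary. Independent sampling reaches this threshold when neighborhoods overlap little, and a greedy repair handles the other graphs. The exact value of $\lambda_k^*$ within the interval of Theorem 2 remains open.

## References

[1] W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.

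[2] J. Dong, D. Zheng, L. F. Yang, G. Karypis. Global neighbor sampling for mixed CPU-GPU training on giant graphs. KDD, 2021.

[3] N. Alon, N. Wormald. High degree graphs contain large-star factors. In *Fete of Combinatorics and Computer Science*, 2010.

[4] J. Chen, T. Ma, C. Xiao. FastGCN: Fast learning with graph convolutional networks via importance sampling. ICLR, 2018.

[5] D. Zou et al. Layer-dependent importance sampling for training deep and large graph convolutional networks. NeurIPS, 2019.

[6] M. Ramezani et al. GCN meets GPU: Decoupling "when to sample" from "how to sample". NeurIPS, 2020.

[7] M. F. Balın, Ü. V. Çatalyürek. Layer-neighbor sampling: Defusing neighborhood explosion in GNNs. NeurIPS, 2023.

[8] M. F. Balın, D. LaSalle, Ü. V. Çatalyürek. Cooperative minibatching in graph neural networks. arXiv:2310.12403.

[9] Y. Gong et al. Understanding and reducing metadata-driven host overheads in sampling-based GNN training. arXiv:2605.29346.

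[10] Q. Zhu et al. GARDEN: Efficient GPU-accelerated billion-scale GNN training via caching-sampling-batching co-design. arXiv:2611.11043.

[11] N. Alon, J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

[12] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[13] A. Sapozhenko. On the number of independent sets in extenders. *Discrete Math. Appl.* 11, 2001.

[14] M. Mitzenmacher, R. Rajaraman, S. Roche. Better bounds for coalescing-branching random walks. arXiv:1603.06109.

[15] C. Cooper, T. Radzik, N. Rivera. The coalescing-branching random walk on expanders and the dual epidemic process. PODC, 2016.

[16] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[17] N. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, 1999.

[18] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

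## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $f=f_C$ and $y_t=\mathbb E f(S_t\setminus C)$. The back-fill picks of $v$ have total deficit at most $kf(v)$. If $v\notin H$, their expected total deficit is at most $\mu f(v)$. Hence
$$y_{t+1}\le\mu y_t+kf(C\cup H),$$
and so $y_t\le\mu^tf(S_0)+kf(C\cup H)/(1-\mu)$. Every miss in layer $t$ is a back-fill pick of $S_{t-1}$. Thus $\mathbb E|S_t\setminus C|\le y_{t-1}+f(C)$, which gives the claim. ∎

**Proof of Lemma 2.** Deficits never increase, so a node that is not hot never becomes hot. The first two assertions now follow from the stopping conditions.

Caching a new node $v$ lowers each positive deficit in $N(v)$ by one. Therefore
$$\Phi(C)-\Phi(C\cup\{v\})=f_C(N(v)).$$
In step 1 this exceeds $\mu d'_v$. Summing gives the first inequality.

Step 2 treats each node at most once. Let $a_v$ be the number of nodes added for $v$, and let $a=\sum_va_v$. The terms with $v\in C_1$ sum to at most $F=f_{C_1}(C_1)$. For a later node $u$, $a_u$ is at most its deficit just before it was added. Over the nodes added for $v$, these deficits sum to at most $ka_v$. They sum to at most $\mu a_v$ if $v\notin C_1$, because then $v$ is not hot and the least deficits were chosen. Thus $a\le F+kF+\mu a$. ∎

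We also record a bound for a rate-$\lambda$ cache $R$ when all degrees are at least $d\ge k$:
$$\mathbb Ef_R(v)\le m(\lambda),\qquad \mathbb E\Phi(R)\le n\psi(\lambda).\tag{2}$$
Both $f_R(v)$ and $f_R(v)(f_R(v)+1)/2$ are convex nonincreasing functions of $|N(v)\cap R|$. This count stochastically dominates $\mathrm{Bin}(d,\lambda/d)$. A Bernoulli variable precedes the Poisson variable of the same mean in convex order, and independent sums preserve that order. This proves (2).

## B Proof of Theorem 1

The main step is an explosion criterion for an arbitrary cache on an arbitrary regular graph. Put
$$h=f_C\mathbf 1_{V\setminus C},\qquad \Gamma(C)=\langle h,Ph\rangle-h(V),$$
with the standard inner product.

**Lemma 3.** *Fix $k$ and $\varepsilon\in(0,1]$. There is $c>0$ and, for every sufficiently large $d$, a depth $L=O(\log d)$ with the following property. If $G$ is $d$-regular and $\Gamma(C)\ge\varepsilon n$, then a random batch has $\mathbb E|S_L\setminus C|\ge cn$.*

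**Proof.** Set
$$\alpha=\frac{\varepsilon}{8k},\quad \gamma=\frac\alpha k,\quad \eta=\frac\alpha8,\quad \sigma=1+\frac\alpha2,\quad D=\frac{\gamma\eta d}{2k}.$$
Take $d$ large enough that $D\ge1$.

*Step 1: a bounded growing weight.* Maximize
$$Q(g)=\langle hg,P(hg)\rangle-\sum_vh(v)g(v)^2-\frac\varepsilon{2k}\sum_vh(v)g(v)$$
over $g\in[0,1]^V$, choosing $g=0$ wherever $h=0$. The maximizer satisfies $k^2g(V)\ge Q(g)\ge Q(\mathbf 1)\ge\varepsilon n/2$, so $g(V)\ge4\gamma n$.

Where $g(u)>0$, the partial derivative of $Q$ is nonnegative. Since $P$ is symmetric, this gives $P(hg)(u)\ge g(u)+2\alpha$.

Now replace all values of $g$ below $\gamma$ by zero. This lowers $P(hg)$ pointwise by at most $\alpha$, and $g(V)$ by at most $\gamma n$. The new support $U\subseteq V\setminus C$ satisfies $|U|\ge\gamma n$ and
$$g(u)\ge\gamma,\qquad P(hg)(u)\ge(1+\alpha)g(u)\qquad(u\in U).\tag{3}$$

*Step 2: one backward step.* Draw the back-fill picks of all nodes for one layer. For $Z\subseteq U$, let $Z'$ be the set of nodes of $U$ whose picks meet $Z$. We claim that, for $0<\theta\le\eta$,
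$$\mathbb E e^{-\theta g(Z')}\le e^{-\sigma\theta\min\{g(Z),D\}}.\tag{4}$$

If $g(Z)>2D$, replace $Z$ by a subset of weight in $[D,2D]$, which only shrinks $Z'$. We may therefore assume $|Z|\le2D/\gamma=\eta d/k$. Then $x_v=h(v)|N(v)\cap Z|/d$ is at most $\eta$.

The events $\{v\in Z'\}$ for $v\in U$ are independent. Until $v$ hits $Z$, each of its picks does so with probability at least $|N(v)\cap Z|/d$. Hence
$$\Pr(v\in Z')\ge1-e^{-x_v}\ge(1-\eta)x_v.$$
Also $1-e^{-\theta g(v)}\ge(1-\eta)\theta g(v)$. It follows that
$$\mathbb Ee^{-\theta g(Z')}\le\exp\Big(-(1-\eta)^2\theta\sum_vg(v)x_v\Big).$$
By (3), $\sum_vg(v)x_v=\sum_{u\in Z}P(hg)(u)\ge(1+\alpha)g(Z)$. Since $(1-\eta)^2(1+\alpha)\ge\sigma$, this proves (4).

*Step 3: iteration.* Let $T_0$ be the union of $J$ independent random batches, and let $T_{t+1}$ consist of the back-fill picks of $T_t$. Put $q_t(Z)=\Pr(T_t\cap Z=\emptyset)$ and $\theta_t=J\sigma^t/d$. Then
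$$q_0(Z)\le e^{-\theta_0g(Z)},\qquad q_{t+1}(Z)\le\mathbb E\,q_t(Z').$$
The second inequality holds because the new picks are independent of $T_t$.

Use (4) and $e^{-\theta\min\{x,D\}}\le e^{-\theta x}+e^{-\theta D}$. By induction, as long as $\theta_{t-1}\le\eta$,
$$q_t(Z)\le e^{-\theta_t\min\{g(Z),D\}}+\sum_{s<t}e^{-\theta_sD}.$$
The product $\theta_sD=J\sigma^s\gamma\eta/(2k)$ does not depend on $d$. Choose $J=J(k,\varepsilon)$ so that the sum over all $s\ge0$ is at most $\beta=(1-e^{-\eta\gamma})/2$. Take $d\ge J/\eta$, and let $L=O(\log d)$ be the first index with $\theta_L>\eta$.

For $u\in U$ we get $q_L(\{u\})\le1-\beta$, so $\mathbb E|T_L|\ge\beta\gamma n$. With all picks drawn in advance, $T_L$ is the union of the sets obtained from the $J$ batches separately. Each of these is contained in the corresponding $S_L\setminus C$. The lemma follows with $c=\beta\gamma/J$. ∎

**Proof of Theorem 1(a).** Let $m_d=\mathbb Ef_C(v)$. As $d\to\infty$, $m_d\to m(\lambda)>1$. Harris's inequality [11] says that decreasing functions of independent bits are nonnegatively correlated, so $\mathbb E[f_C(u)f_C(v)]\ge m_d^2$.

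Replacing $f_C$ by $h$ lowers $\langle f_C,Pf_C\rangle$ by at most $2k^2|C|$. Hence
$$\mathbb E\Gamma(C)\ge(m_d^2-m_d-2k^2\lambda/d)\,n\ge2\varepsilon n$$
for a fixed $\varepsilon\in(0,1]$ and all large $d$. Since $\Gamma(C)\le k^2n$, the hypothesis of Lemma 3 holds with probability at least $\varepsilon/k^2$. ∎

**Proof of Theorem 1(b).** Choose $\mu\in(m(\lambda),1)$, and put $a=(\mu-m(\lambda))/2$, $\kappa=2a^2/k^2$ and $s=\kappa d/\ln d$. Fix $v$, and for $u\in N(v)$ let $Y_u=f_{C\setminus\{v\}}(u)\ge f_C(u)$. Each inclusion bit affects at most $s$ of the variables $Y_u\in[0,k]$.

Finner's inequality [16] states that $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^s)^{1/s}$ for nonnegative functions of independent variables, if $s\ge1$ and each variable affects at most $s$ of them. Together with Hoeffding's lemma it gives
$$\mathbb E\exp\Big(\theta\sum_u(Y_u-\mathbb EY_u)\Big)\le e^{ds\theta^2k^2/8}.$$
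Markov's inequality at $\theta=4a/(sk^2)$ yields
$$\Pr\Big(\sum_u(Y_u-\mathbb EY_u)\ge ad\Big)\le e^{-2a^2d/(sk^2)}=1/d.$$

As $\mathbb EY_u\to m(\lambda)$, node $v$ is hot with probability at most $1/d$ for large $d$. Thus $\mathbb E|C\cup H|\le(\lambda+1)n/d$, and Lemma 1 gives (1). ∎

**Proof of Theorem 1(c).** A layer has at most $f_C(V)$ misses, so (2) gives the upper bound. A clique on $d+1$ nodes contains no cached node with probability $(1-\lambda/d)^{d+1}\ge e^{-\lambda}/2$. On such a clique $\Gamma=(k^2-k)(d+1)$. Apply Lemma 3 to each of these cliques with $\varepsilon=1$, and sum. ∎

## C Proof of Theorem 2

**Upper bound.** Let $R$ have rate $\lambda_k$. By Lemma 2 and (2),
$$\mathbb E|C_1|\le\frac{\lambda_kn}d+\frac{\psi(\lambda_k)n}{\mu(d-k+1)}.$$
Given $\lambda>\lambda_k+\psi(\lambda_k)$, fix $\mu$ close enough to one that this is at most $\lambda n/d$ for all large $d$. Some outcome then has $|C_1|\le\lambda n/d$. Its hot nodes lie in $C_1$, so Lemma 1 gives
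$$\mathbb E|S_t|\le k|S_0|+\Big(1+\frac{k(k+1)}{1-\mu}\Big)|C_1|,$$
which implies (1).

**Lower bound.** Fix $0<\lambda<\lambda_k$ and put $a=(m(\lambda)-1)/4>0$. Fix a large even $d$, and let $n\to\infty$. Generate a $d$-regular multigraph by pairing $nd$ half-edges uniformly.

For a fixed set $C$ of $\lfloor\lambda n/d\rfloor$ nodes, let $e_v$ count the half-edges at $v$ that are paired with half-edges at $C$. Put $W=\sum_v(k-e_v)^+$. The law of $e_v$ tends to $\mathrm{Bin}(d,\lambda/d)$, so $\mathbb EW\ge(1+3a)n$ for large $d$ and $n$.

Expose the partners of the at most $\lambda n$ half-edges at $C$, one at a time. These determine $W$. The completions of two possible outcomes of one exposure are in bijection by switching two pairs, and a switching changes $W$ by at most $4$. The associated martingale therefore has increments at most $4$, and Azuma's inequality gives
$$\Pr\big(W<(1+2a)n\big)\le e^{-a^2n/(32\lambda)}.$$

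There are at most $\exp((\lambda n/d)\ln(ed/\lambda))$ sets $C$. For large $d$, a union bound shows that all of them have $W\ge(1+2a)n$ with probability tending to one.

For fixed $d$, the multigraph is simple with probability bounded away from zero, and it is then uniform among $d$-regular graphs [17]. Deficits only increase when nodes leave the cache. So, with probability tending to one, a random regular graph has $f_C(V)\ge(1+2a)n$ for *every* $C$ with $|C|\le\lambda n/d$. For large $d$, this gives $h(V)\ge(1+a)n$.

By Friedman's theorem [18], with probability tending to one all nontrivial eigenvalues of $P$ have absolute value at most $3/\sqrt d$. Hence $\langle h,Ph\rangle\ge h(V)^2/n-3k^2n/\sqrt d$, and
$$\Gamma(C)\ge\big(a-3k^2/\sqrt d\big)n\ge an/2$$
for all these caches. Lemma 3 gives $\mathbb E|S_L|\ge cn$ for a random batch, with $c$ independent of $d$. Averaging (1) over that batch would give $\mathbb E|S_L|\le2An/d$, a contradiction for large $d$.

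**Asymptotics.** Write $\lambda=k+x\sqrt k$ with $x>0$ and $\frac12\ln k\le x^2\le2\ln k$. Stirling's formula gives $\Pr(X=k)=\Theta(k^{-1/2}e^{-x^2/2})$. The ratio
$$\frac{\Pr(X=k-j)}{\Pr(X=k)}=\prod_{i=0}^{j-1}\frac{k-i}\lambda$$
is at most $(k/\lambda)^j$, and is $\Omega(1)$ for $j\le\sqrt k/x$. Since $1-k/\lambda=\Theta(x/\sqrt k)$, summing over $j$ gives
$$m(\lambda)=\Theta\big(\sqrt k\,x^{-2}e^{-x^2/2}\big),\qquad \psi(\lambda)=\Theta\big(m(\lambda)\sqrt k/x\big).$$

Thus $m$ crosses one inside this range, at $x^2=\ln k-2\ln\ln k+O(1)$, and $\psi(\lambda_k)=\Theta(\sqrt{k/\ln k})$. Adding $\psi(\lambda_k)$ to $\lambda_k$ changes $x$ by $O(1/x)$, and hence $x^2$ by $O(1)$. ∎

## D Proof of Theorem 3

If $\lambda=d$, the whole graph is cached and the claims are immediate. Otherwise $(\lambda-k)^2\ge8\ell\lambda$, and Chernoff's bound gives
$$\Pr(f_R(v)>0)\le e^{-(\lambda-k)^2/(2\lambda)}\le\delta:=(\varepsilon/k)^4.$$
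This proves the total variation claim. It also gives $\mathbb Ef_R(v)\le k\delta\le\varepsilon$ and $\mathbb E\Phi(R)\le k^2\delta n$.

Since $d'_v\ge d/2$, Lemma 2 yields
$$\mathbb E|C_1\setminus R|\le\frac{2k^2\delta n}{\varepsilon d}\le\frac{2n}{k^2d}.$$
The event $v\in R$ is independent of $f_R(v)$, so
$$\mathbb Ef_{C_1}(C_1)\le\mathbb Ef_R(R)+k\,\mathbb E|C_1\setminus R|\le\Big(\lambda k\delta+\frac2k\Big)\frac nd.$$
As $\lambda k^2\delta=O(1)$, Lemma 2 gives $\mathbb E|C_2\setminus C_1|=O(n/d)$. This proves the size bound.

Under $C_2$ the second term in Lemma 1 vanishes. Averaging the first term over $R$ gives $\mathbb E|S_t\setminus C_2|\le\varepsilon^t|S_0|$. ∎

For the variant that carries $S_t$ into $S_{t+1}$, the recursion in Lemma 1 becomes $y_{t+1}\le(1+\varepsilon)y_t$, with $y_0\le\varepsilon|S_0|$ after averaging over $R$. Step $t+1$ adds at most $y_t$ new misses in expectation. Summing over $t<L$ gives the bound in Section 3.5.

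## E Proof of Theorem 4

**Upper bound.** If $f_C(v)>0$, put
$$b_v=\frac{f_C(v)}{|N(v)\setminus C|},\qquad z_v=\frac{k+f_C(v)}{d_v}.$$
Otherwise put $b_v=z_v=0$. Then $B_{vu}=b_v$ for $u\in N(v)\setminus C$, and all other entries vanish. Also $b_v\le k/d_v$ and $b_v\le z_v\le2k/d_v$.

Let $\Psi=\sum_v\sum_{u\in N(v)}z_uz_v$, so that $\Psi\le4k^2\tau$. Caching a new node $w$ increases no $z_v$, and lowers $z_v$ by at least $b_v/k$ for each $v\in N(w)$. It therefore lowers $\Psi$ by at least
$$\frac1k\sum_{v\in N(w)}b_v\sum_{u\in N(v)}b_u\ \ge\ \frac1k\sum_u(B^2)_{uw}.$$

Start from the empty cache. While some column of $B^2$ has sum above $\mu^2$, cache its node. This node is new, because the columns of cached nodes vanish. The process stops after at most $4k^3\tau/\mu^2$ additions. Then $\mathbf 1^\top B^2\le\mu^2\mathbf 1^\top$ entrywise, so $\chi_t\le\mu^t$ for even $t$.

**Lower bound.** Take $r\ge k^2$ disjoint cliques on $4k+1$ nodes, and one further clique on $M$ nodes. Give each node of a small clique $k^2-4k$ neighbors in the large clique, using no node of the large clique twice. The small-clique nodes now have degree $k^2$. For sufficiently large $M$,
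$$16r/k^2\le\tau\le17r/k^2+2\le20r/k^2.$$

Consider a cache of fewer than $k^3\tau/40\le rk/2$ nodes. Some small clique, together with its outside neighbors, contains fewer than $k/2$ of them. Each uncached node $v$ of that clique has $b_v\ge1/(2k)$ and at least $7k/2$ uncached neighbors within the clique. So $B$ has a principal submatrix whose row sums are all at least $7/4$, and $\chi_t\to\infty$. ∎
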